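# The Strength of Bounded-Coefficient Relaxations for I.I.D. Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the polyhedron of achievable matching probabilities in i.i.d. online bipartite matching is approximated by *all* of its valid inequalities with integer coefficients at most $K$. We measure the gap over all non-negative edge weights, for instances with $n$ equally likely node types and $T$ arrivals. When $T=n$, the worst-case gap is $1+\Theta(1/\log K)$, so coefficients of size $2^{\Theta(1/\varepsilon)}$ are necessary and sufficient for accuracy $1+\varepsilon$. The lower bound holds on graphs of maximum degree four, and it persists if we add the standard time-indexed relaxation and every inequality valid for offline matching. Over instances with $n/T\le\rho$, where $\rho\ge1$, the worst-case gap tends to one if and only if $\log(2K)/\log(2\rho)\to\infty$. If $n/T$ is unrestricted, it is at least $(1+\sqrt3)/2$ for every $K$.

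## 1 Introduction

In i.i.d. online bipartite matching, a set of ads is given, and impressions drawn from a known distribution must be assigned or rejected as they appear. Torrico, Ahmed and Toriello [12] proposed to bound the optimal policy's value through the polyhedron $Q$ of matching probabilities that policies can achieve. They found several families of valid inequalities, all with 0-1 coefficients. They also showed, by computing one small instance, that $Q$ has facets of other kinds, and they called for further polyhedral results. This leaves open how much simple inequalities can accomplish.

Later work gives some indications. Torrico and Toriello [13] strengthened the bounds with time-indexed variables, and found facets with exponentially large coefficients for the time-indexed polyhedron. The inequalities of [12] also hold for an offline decision maker, so they inherit the gap between online and offline optima. With edge weights, the worst-case ratio between these optima is now known to be about $0.70$ [6, 9]. For a single ad, every valid 0-1 inequality holds offline, so the examples of [8] give a gap of about $1.34$ for this class.

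Such comparisons do not cover inequalities that distinguish online from offline decisions, such as the 0-1 inequality that bounds the total number of matches by its online optimum. Computational hardness [10, 11] does not cover them either, since their right-hand sides may themselves be hard to compute.

We allow every valid inequality with bounded coefficients, each with its best right-hand side. Because the cardinality objective is itself a 0-1 vector, the question concerns $Q$ as a whole, or equivalently edge-weighted objectives.

- Our **first contribution** is an upper bound that does not depend on the size of the graph. With $n$ types, $T$ arrivals and $n/T\le\rho$, where $\rho\ge1$, integer coefficients up to $K$ leave a gap of $1+O(\log(2\rho)/\log(2K))$.

- Our **second contribution** is a matching lower bound for $T=n$, the setting of the experiments in [12]. It applies to real coefficients whose non-zero magnitudes differ by a factor of at most $K$. It also shows that $Q$ can have facets in which this factor is $2^{\Omega(n)}$.

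- Our **third contribution** is to show that rare types force large coefficients. If $K=o(\rho)$, the worst-case gap is at least $(1+\sqrt3)/2-o(1)\approx1.366$. No fixed power of $\rho$ suffices to bring it to one.

To our knowledge, this question has not been studied for $Q$. Related studies of other polyhedra concern sparse [4] and bounded-pitch [5] inequalities.

Our upper bound uses the periodic deletion of weight classes from Gupta and Peng [7]. For deterministic matching, their exponential range of weights was later reduced to a polynomial one [1, 2], whereas in our setting the exponential range is unavoidable. Pairs of ads that encode a binary choice appear in the reductions of [10, 11]; we use exact ties between such ads to encode linear equations. Rare, valuable, private impressions appear in [9], and the calculation behind the constant $(1+\sqrt3)/2$ parallels the $\sqrt3-1$ bound for the prophet secretary problem [3].

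Section 2 defines the relaxations. Section 3 proves the upper bound, Section 4 the lower bound for $T=n$, and Section 5 the bounds for rare types. Section 6 lists open questions.

## 2 Model Description and Formulation

An instance consists of a set $N$ of $n$ impression types, a set $V$ of $m$ ads, edges $E\subseteq N\times V$, and a horizon $T$. Epochs are counted down from $T$ to $1$. In each epoch an independent, uniformly random type arrives, and the policy matches it to a free adjacent ad or discards it. Isolated nodes are allowed. We write $\lambda=T/n$, and logarithms are binary unless another base is shown.

Let $Q\subseteq\mathbb R^E_+$ be the set of vectors $z$ such that some randomized policy matches each edge $(i,j)$ with probability $z_{ij}$. This is a full-dimensional polytope [12]. It is down-closed, because a policy can simulate another and skip some of its matches. For $a\in\mathbb R_+^E$, let $h(a)=\max_{z\in Q}a\cdot z$ be the optimal expected value under weights $a$. For an integer $K\ge1$, define

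$$P_K=\{z\ge0: a\cdot z\le h(a)\ \text{ for all } a\in\{0,1,\dots,K\}^E\},$$

$$Q_K=\{z\ge0: a\cdot z\le h(a)\ \text{ for all } a\in(\{0\}\cup[1,K])^E\}.$$

We call the vectors $a$ in the second definition *$K$-bounded*. Allowing negative coefficients would change neither set, as $Q$ is down-closed. We have $Q\subseteq Q_K\subseteq P_K$, and $P_1$ is contained in every relaxation of [12].

The *gap* of a relaxation $P$ is the supremum of $\max_{z\in P}w\cdot z/h(w)$ over non-zero $w\ge0$. We prove upper bounds for $P_K$ and lower bounds for $Q_K$, so each bound applies to both. For $\rho\ge1$, let $G(K,\rho)$ be the supremum of the gap of $Q_K$ over instances with $n/T\le\rho$.

We need some standard facts about the dynamic program. Fix $a\ge0$. Let $u_t(S)$ be the optimal expected value when $t$ epochs remain and the ads in $S$ are free, and put $\mu_t(j,S)=u_t(S)-u_t(S\setminus j)\ge0$. In epoch $t$, matching $i$ to $j$ has *net gain* $a_{ij}-\mu_{t-1}(j,S)$, and discarding has net gain zero. Then $u_0=0$ and

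$$u_t(S)=u_{t-1}(S)+\frac1n\sum_{i\in N}(\text{largest net gain available to } i).\tag{1}$$

The *$a$-regret* of an action is the largest available net gain minus the action's own net gain.

**Lemma 2.1.** *The following hold for every $a\ge0$.*

*(a) If $I$ is the set of types whose only neighbor in $S$ is $j$, then*
$$\frac tn\Big(1-\frac{t|I|}n\Big)\sum_{i\in I}a_{ij}\le\mu_t(j,S)\le\frac tn\sum_i a_{ij}.$$

*(b) From any state, the optimal value minus a policy's value equals the policy's expected total $a$-regret. In particular, a policy that achieves $z$ has expected total $a$-regret $h(a)-a\cdot z$.*

*(c) The value $u_t(S)$ is additive over the connected components of the graph on $N\cup S$. Hence regrets can be computed within each component.*

*Proof.* For the upper bound in (a), imitate an optimal policy for $S$ and skip its match to $j$. Each edge is matched with probability at most $t/n$. For the lower bound, run an optimal policy for $S\setminus j$ and give $j$ to the first arrival from $I$. Part (b) follows by telescoping (1) along the policy's trajectory, and (c) follows from (1) by induction. □

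## 3 Approximation with Bounded Coefficients

To bound $w\cdot z$ over $P_K$, we split $w$ into blocks of comparable weights and use one inequality per block. We must then show that a single policy earns nearly the sum of the blocks' optimal values. The difficulty is that a light match may occupy an ad that a much heavier match needs later. We resolve it by confining the heavy matches to a small set of ads.

Fix $w\ge0$. For $k\in\mathbb Z$, let *class* $k$ be $E_k=\{e:2^k\le w_e<2^{k+1}\}$, and let $\nu_k$ be the size of a maximum matching in $E_k$. Given integers $L>b\ge0$ and a shift $s\in\{0,\dots,L-1\}$, put $\eta_k=(k-s)\bmod L$. A *block* consists of $L$ consecutive classes, starting at one with $\eta_k=0$. Class $k$ is *kept* if $\eta_k\ge b$. Let $w^B$ equal $w$ on the kept classes of block $B$, and zero elsewhere.

**Lemma 3.1.** *If $T\le n$, then*
$$\sum_B h(w^B)\le h(w)+14\sum_{k\text{ kept}}2^{-\eta_k/3}\,2^k\nu_k.$$

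*Proof.* For each block $B$, take an optimal policy for $w^B$ that uses only the support of $w^B$. Simulate all these policies on the actual arrivals, each with its own copy of the ads, and call their matches *proposals*. By König's theorem, $E_k$ has a node cover $C_k$ of size $\nu_k$. A block proposes each ad at most once, and each type arrives at most once in expectation. Thus the expected number of proposals in class $k$ is at most $\nu_k$.

Let $p_k=\lceil2^{\eta_k/3}\rceil$. Before the process begins, go through the non-empty kept classes from heaviest to lightest, and do the following at stage $k$.

1. *Claim* all unclaimed ads in $C_k$.
2. Let each type $i\in C_k$ in turn claim the $p_k^2$ unclaimed ads joined to it by the heaviest edges of $E_k$, or all of its unclaimed neighbors in $E_k$ if there are fewer.
3. If $i$ claims $p_k^2$ ads, choose $p_k$ of them uniformly at random as its *reserve* for class $k$.

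At most $p_k^2\nu_k$ ads are claimed at stage $k$. Call $(i,j)\in E_k$ *direct* if $j$ has been claimed by the end of stage $k$. If $(i,j)$ is not direct, then $i\in C_k$, type $i$ has a reserve for class $k$, and $w_{ij'}\ge w_{ij}$ for every $j'$ in that reserve.

The actual policy considers only the proposal from the heaviest block that proposes for the current arrival. Suppose this proposal is $(i,j)\in E_k$. If it is direct, the policy carries it out provided that $j$ was claimed within the same block and lies in no reserve. Such an ad is free, because only this block can use it. If the proposal is not direct, the policy matches $i$ to a free ad of its reserve for class $k$, if one remains. In all other cases it discards the arrival.

The blocks below that of class $k$ have maximum weights summing to at most $2^{k-\eta_k+1}$. Proposals are lost in four ways.

- Those overruled by a proposal in class $k$ have expected weight at most $2^{k-\eta_k+1}\nu_k$.
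- Those from lower blocks to ads claimed at stage $k$ have weight at most $2^{k-\eta_k+1}p_k^2\nu_k$.
- A direct proposal in class $k$ may go to an ad claimed at a stage $k'\ge k$ of the same block. That ad is in a reserve with probability at most $1/p_{k'}\le1/p_k$, independently of the proposals. The expected loss is at most $2^{k+1}\nu_k/p_k$.
- If $i\in C_k$ arrives $X$ times, its reserve for class $k$ falls short at most $(X-p_k)^+\le X(X-1)/p_k$ times. Since $\mathbb E[X(X-1)]\le1$, the expected loss in class $k$ is at most $2^{k+1}\nu_k/p_k$.

Finally, $(1+p_k^2)2^{-\eta_k}+2/p_k\le7\cdot2^{-\eta_k/3}$, which gives the claim. □

The error decays geometrically within each block, so averaging over shifts reduces it by a factor of order $L$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, if $n/T\le\rho$ with $\rho\ge1$, the gap of $P_K$ is at most*
$$\min\Big\{\frac e{e-1},\ 1+C\,\frac{\log(2\rho)}{\log(2K)}\Big\}.$$

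*Proof.* The first bound is the usual randomized rounding argument. Any $z\in P_1$ satisfies $\sum_jz_{ij}\le\lambda$ and $\sum_iz_{ij}\le1$. Send each arrival of type $i$ to ad $j$ with probability $z_{ij}/\lambda$, and match it if $j$ is free. Then $(i,j)$ is matched with probability at least $\frac{z_{ij}}T\sum_{r<T}(1-1/T)^r\ge(1-1/e)z_{ij}$.

For the second bound, set $b=\lceil3\log(1120\rho)\rceil$ and $L=\lfloor\frac12\log K\rfloor$. We may assume $L\ge2b$, since otherwise the first bound implies the second. We claim that for a uniformly random shift,

$$\mathbb E\sum_Bh(w^B)\le(1+1/L)\,h(w).\tag{2}$$

Replacing each type by $\lceil T/n\rceil$ identical copies changes neither side of (2). We may therefore assume $1/(2\rho)\le\lambda\le1$ when proving it.

Let $M$ be the matching obtained by scanning the edges greedily in order of decreasing weight. It has at least $\nu_k/2$ edges of weight at least $2^k$, so $\sum_k2^k\nu_k\le4w(M)$. Matching only along $M$ gives $h(w)\ge(1-e^{-\lambda})w(M)\ge\lambda w(M)/2$. Hence $\sum_k2^k\nu_k\le16\rho\,h(w)$. Since $\sum_{\eta\ge b}2^{-\eta/3}\le5\cdot2^{-b/3}$, the expected error in Lemma 3.1 is at most $1120\rho\,2^{-b/3}h(w)/L\le h(w)/L$. This proves (2).

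Now let $z\in P_K$. For a block $B$ that starts at class $k_0$, the vector $a=\lceil L2^{-k_0}w^B\rceil$ has integer entries at most $L2^L\le K$, and
$$w^B\le 2^{k_0}a/L\le(1+1/L)w^B.$$
Thus $w^B\cdot z\le(1+1/L)h(w^B)$. Each class is kept with probability $1-b/L$, so (2) yields
$$(1-b/L)\,w\cdot z\le(1+1/L)^2h(w).$$
The gap is therefore $1+O(b/L)$. □

## 4 Lower Bounds Derived from Ties

Suppose two actions are both optimal for weights $w$, and a policy randomizes between them. If weights $a$ value the two actions differently, the inequality $a\cdot z\le h(a)$ has slack at the policy's vector $z$. We use this to make the slack measure the violation of a system of linear equations.

Call a system of equations $f_q(x)=\sum_{v\in q}\sigma_{qv}x_v=0$ *sparse* if all $\sigma_{qv}$ are $\pm1$, each equation has one to three variables, and each variable occurs in one to three equations. Given a strictly positive solution $s$, we build the following weighted instance.

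- For each variable $v$ there is an ad $j_v$. It is adjacent to three types $v^+,v^-,v^0$, with respective weights $3s_v,2s_v,2s_v$.
- For each equation $q$ there are two ads $g_q^+,g_q^-$, called *gates*, and a type $c_q$ adjacent to both. For each $v\in q$ and each sign $\epsilon$, the gate $g_q^\epsilon$ is also adjacent to $v^{\epsilon\sigma_{qv}}$. All edges at these two gates have weight $W_q=4\max_{v\in q}s_v$.

We add isolated nodes so that $m=n$ is a multiple of $80$ and at least $640$, and we set $T=n$. The maximum degree is at most four, and $n$ is linear in the number of variables. The weights $w$ satisfy

$$h(w)\le3\sum_vs_v+2\sum_qW_q\le27\sum_vs_v.\tag{3}$$

For any vector $a$, write $a_v^\pm$ for its entry on the edge $(v^\pm,j_v)$, and let $\mathbf e_v^\pm$ be the corresponding unit vector. Put $x_v(a)=a_v^+-a_v^-$, so that $x(w)=s$. Let $\pi$ be the optimal policy for $w$ that chooses uniformly among the actions of largest net gain, and let $z$ be its vector of matching probabilities.

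**Lemma 4.1.** *There is an absolute constant $\beta>0$ such that $z_v^\pm\ge\beta$ for every $v$, and*
$$h(a)-a\cdot z\ge\beta\sum_q|f_q(x(a))|\qquad\text{for every }a\ge0.$$

*Proof.* We first describe $\pi$ in the last $n/20$ epochs. By Lemma 2.1(a), a gate of $q$ then has marginal value at most $W_q/5$, and $j_v$ has marginal value at most $7s_v/20$. All matches have positive net gain. For $v\in q$, a gate of $q$ offers at least $4W_q/5>3s_v$. Thus in these epochs $\pi$ matches whenever it can, and it prefers a gate to $j_v$.

Next we define events that disconnect one equation from the rest of the graph. Let $J_q$ consist of $c_q$ and the types $v^+,v^-,v^0$ for $v\in q$. Call $q'\ne q$ a *neighbor* of $q$ if they share a variable. Let $I_q$ consist of $J_q$ and the types $c_{q'}$ for the at most six neighbors $q'$, so $|I_q|\le16$. For $n/80<t\le n/40$ and $\delta\in\{0,1\}$, the event $\mathcal A(q,t,\delta)$ requires the following.

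- Type $c_q$ arrives in epoch $t$.
- The earlier arrivals from $I_q$ are exactly two of $c_{q'}$ for each neighbor $q'$ and, if $\delta=0$, one of $v^0$ for each $v\in q$.
- These earlier arrivals all occur in epochs in $(n/40,n/20]$.

There are $r\le15$ prescribed earlier arrivals, and they can be placed in at least $\binom{n/40}r\ge(n/600)^r$ ways. Since $(1-16/n)^n\ge e^{-32}$, the event has probability at least $p_0/n$, where $p_0=600^{-15}e^{-32}$.

On this event, at the start of epoch $t$ the gates of all neighbors of $q$ are taken, and both gates of $q$ are free. The ads $j_v$ with $v\in q$ are all free if $\delta=1$ and all taken if $\delta=0$. Hence $J_q$ and its free neighbors are disconnected from the rest of the remaining graph.

Once $c_q$ takes a gate, the later actions of $\pi$ on $J_q$ are determined by the first paragraph. Let $U_\delta^\epsilon(a)$ be the expected $a$-weight earned on $J_q$ from epoch $t$ onward if $g_q^\epsilon$ is the gate left free. That gate goes to the first adjacent arrival, so

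$$U_0^\epsilon(a)=a_{c_q,g_q^{-\epsilon}}+F\sum_ia_{i,g_q^\epsilon},$$

$$U_1^\epsilon(a)=U_0^\epsilon(a)+\sum_{v\in q}\Big(A\sum_ia_{i,j_v}-H\,a_v^{\epsilon\sigma_{qv}}\Big).$$

Here $nF$, $nA$ and $nH$ are the expected numbers of later epochs that begin with, respectively, the gate free, $j_v$ free, and both free; the last two refer to $\delta=1$. By symmetry, none of them depends on $\epsilon$ or $v$. At most six types are adjacent to the gate or to $j_v$, so
$$A\ge H\ge\frac{t-1}n\Big(1-\frac{6t}n\Big)\ge\frac1{100}.$$

Put $\Delta_\delta(a)=U_\delta^+(a)-U_\delta^-(a)$. Then

$$\Delta_0(a)-\Delta_1(a)=H\,f_q(x(a)).\tag{4}$$

The two gates have equal degrees and weights, so $\Delta_0(w)=0$. Since $f_q(s)=0$, equation (4) gives $\Delta_1(w)=0$. Both gates are therefore optimal in epoch $t$, and $\pi$ chooses each with probability $1/2$. By Lemma 2.1(b) and (c), conditionally on $\mathcal A(q,t,\delta)$, the expected $a$-regret of $\pi$ on $J_q$ from epoch $t$ onward is at least
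$$\max_\epsilon U_\delta^\epsilon(a)-\tfrac12\big(U_\delta^+(a)+U_\delta^-(a)\big)=\tfrac12|\Delta_\delta(a)|.$$

These regrets can be added without double counting. For a fixed $q$, the events are disjoint. Events for neighbors $q$ and $q'$ are disjoint, because they disagree on whether $c_q$ or $c_{q'}$ arrives first. For any other pair of equations, $J_q\cap J_{q'}=\varnothing$. All regrets are non-negative, so Lemma 2.1(b) and (4) give
$$h(a)-a\cdot z\ge\sum_q\frac n{80}\cdot\frac{p_0}n\cdot\frac12\cdot\frac{|f_q(x(a))|}{100}.$$
We take $\beta=p_0/16000$.

Finally, fix $v$, one of the types $v^\pm$, and an equation $q\ni v$. On $\mathcal A(q,t,1)$, with probability $1/2$ this type is not adjacent to the remaining gate, and it is then matched to $j_v$ with probability $A\ge1/100$. Summing over $t$ gives $z_v^\pm\ge\beta$. □

We apply the lemma to a system whose solution spreads the same total weight over each of many scales. No $K$-bounded vector can follow it across all of them.

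**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every $K$, some instance with $m=n=T=O(K)$ and maximum degree four has a gap of at least $1+c/\log(2K)$ for $Q_K$. Consequently, the worst-case gaps of $P_K$ and $Q_K$ over instances with $T=n$ are both $1+\Theta(1/\log(2K))$.*

*Proof.* Let the variables be the nodes of a complete binary tree with root $o$ and depth $D=\lceil\log(10K)\rceil$. For each node $u$ with children $v,v'$, include the equations
$$x_u-x_v-x_{v'}=0,\qquad x_v-x_{v'}=0.$$
This system is sparse, and $s_v=2^{-\operatorname{depth}(v)}$ solves it. For any $x$,

$$|x_v-x_u/2|+|x_{v'}-x_u/2|\le|x_u-x_v-x_{v'}|+|x_v-x_{v'}|.\tag{5}$$

Fix an absolute constant $0<\gamma\le\beta/2$, and let
$$d=\gamma\Big(\mathbf e_o^+-\mathbf e_o^--\frac1{10}\sum_{v\text{ a leaf}}(\mathbf e_v^++\mathbf e_v^-)\Big).$$
By Lemma 4.1, $z+d\ge0$. We claim that $z+d\in Q_K$.

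Take any $a\ge0$ and a uniformly random root-to-leaf path $v_0,\dots,v_D$. Define
$$\phi_\ell=2^\ell x_{v_\ell}(a),\qquad\psi=2^D(a_{v_D}^++a_{v_D}^-),\qquad Y=\sum_{\ell=1}^D|\phi_\ell-\phi_{\ell-1}|.$$
A node at depth $\ell$ lies on the path with probability $2^{-\ell}$. Thus (5) and Lemma 4.1 imply

$$h(a)-a\cdot z\ge\beta\,\mathbb E[Y],\qquad\text{while}\qquad a\cdot d=\gamma\,\mathbb E[\phi_0-\psi/10].\tag{6}$$

Suppose $a$ is $K$-bounded. If $\psi>0$, then $\psi\ge2^D\ge10K\ge10\phi_0$. If $\psi=0$, then $\phi_D=0$ and hence $\phi_0\le Y$. In both cases $\phi_0-\psi/10\le Y$, so (6) gives $a\cdot(z+d)\le h(a)$. This proves the claim.

We have $w\cdot z=h(w)$ and $w\cdot d=\gamma(1-5/10)=\gamma/2$. By (3), $h(w)\le27(D+1)$. The gap is thus at least $1+\gamma/(54(D+1))$. Theorem 3.2 supplies the matching upper bound. □

The same point survives several other ways of strengthening the relaxation. One is the time-indexed LP of [13], which requires $z_{ij}=\sum_tz_{ij}^t$ for non-negative variables with

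$$\sum_jz_{ij}^t\le\frac1n,\qquad nz_{ij}^t+\sum_{\tau>t}\sum_{k}z_{kj}^\tau\le1.\tag{7}$$

**Proposition 4.3.** *The lower bound of Theorem 4.2 remains true if we simultaneously add to $Q_K$:*

*(i) all valid inequalities that involve at most $K$ ads, with arbitrary coefficients;*

*(ii) all inequalities valid for a decision maker who knows the arrivals in advance;*

*(iii) the constraints (7).*

*Proof.* Suppose $a\ge0$ involves at most $K$ ads. Then $\psi=0$ with probability at least $1/2$, so $\mathbb E[Y]\ge|\phi_0|/2$. Also $a\cdot d\le\gamma|\phi_0|$. Since $\gamma\le\beta/2$, (6) gives (i).

The sets defined by (ii) and (iii) are down-closed, so it suffices to show that they contain $z'=z+\gamma(\mathbf e_o^+-\mathbf e_o^-)$. Let $\mathcal B$ be the event that $\pi$ matches $o^-$ to $j_o$ and later, in the last $n/20$ epochs, discards an arrival of $o^+$. Consider $o^+,o^-,o^0$ and the two types $c_q$ with $o\in q$. The event $\mathcal B$ occurs if their only arrivals are two of each $c_q$ in $(n/40,n/20]$, one $o^-$ in $(n/80,n/40]$, and one $o^+$ in the last $n/80$ epochs. Counting as in Lemma 4.1 shows that $\mathbb P(\mathcal B)$ is at least an absolute constant. We may therefore take $\gamma\le e^{-32}\mathbb P(\mathcal B)$.

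An offline decision maker can run $\pi$ and, on $\mathcal B$, reassign $j_o$ to a discarded $o^+$ of this kind with probability $\gamma/\mathbb P(\mathcal B)$. This achieves $z'$ and proves (ii).

The resulting time-indexed probabilities satisfy the first constraint in (7). The reassignment only postpones the match of $j_o$, so it does not increase the double sum in the second constraint. The only variables that increase are $z^t_{o^+j_o}$ for $t\le n/20$, each by at most $e^{-32}/n$. Under $\pi$, the second constraint for this variable has slack at least the probability that $j_o$ and a gate adjacent to $o^+$ are both free. That probability is at least $(1-6/n)^n\ge e^{-32}$, which proves (iii). □

If we only want $Q_K\neq Q$, one path of the tree is enough.

**Corollary 4.4.** *For infinitely many $n$, there is an instance with $m=n=T$ and maximum degree four for which $Q$ has a facet whose largest and smallest positive coefficients have ratio $2^{\Omega(n)}$.*

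*Proof.* Fix a path $v_0,\dots,v_D$ in the tree, with $D\ge4$. Keep only the equations that relate $v_0,\dots,v_{D-1}$ to their children, and the variables in them, so that $n=O(D)$. Define $\phi_\ell,\psi,Y$ along this path. By (5) and Lemma 4.1, $h(a)-a\cdot z\ge\beta2^{-D}Y$. Let
$$d=\beta2^{-D}\Big(\mathbf e_o^+-\mathbf e_o^--\frac{2^D}{10}(\mathbf e_{v_D}^++\mathbf e_{v_D}^-)\Big).$$
Then $a\cdot d=\beta2^{-D}(\phi_0-\psi/10)$. The argument of Theorem 4.2 gives $z+d\in Q_K$ for $K=\lfloor2^D/10\rfloor$. As $w\cdot d>0$, this point violates a facet of $Q$, and no scaling of that facet is $K$-bounded. □

## 5 Rare Impression Types

We now turn to the dependence on $\rho$ in Theorem 3.2. A rare type can have a large effect on the optimal policy if its weight is large, but it contributes little to any $K$-bounded inequality.

**Proposition 5.1.** *For every integer $\rho\ge K+2$,*
$$G(K,\rho)\ge\frac{1+\sqrt3}2\Big(1-\frac{K+2}\rho\Big).$$

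*Proof.* Let $T=m$ and $n=\rho m$, so $\lambda=1/\rho$. Each ad has one *private* type adjacent only to it. The other $n-m$ types are *common* and adjacent to all ads. Let $\bar z$ equal $\lambda$ on private edges and $1/n$ on common edges.

Given a $K$-bounded $a$, assign a different epoch to each ad. Match a common arrival $i$ to the current epoch's ad $j$ if $j$ is free and $a_{ij}>0$. Match private arrivals whenever possible. Each common edge with $a_{ij}>0$ is matched with probability at least $(1-\lambda)/n$.

Let $ny_j$ be the number of common types with $a_{ij}>0$. The private edge at $j$ is matched with probability at least $\lambda(1-\lambda-y_j)$. Its coefficient is at most $K$, and $y_j\le\sum_{i\text{ common}}a_{ij}/n$. Therefore $h(a)\ge(1-(K+1)\lambda)\,a\cdot\bar z$, which means that $(1-(K+1)\lambda)\bar z\in Q_K$.

Give common edges weight $1$ and private edges weight $W\rho$, where $W=(1+\sqrt3)/2$. Then $w\cdot\bar z\ge(1-\lambda)(1+W)m$. Consider any policy, and let $X$ be its random number of common matches. At least $X-t$ ads are taken when epoch $t$ begins. An epoch that begins with $f$ free ads has expected private reward at most $Wf/m$. The policy's value is thus at most
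$$\mathbb E\Big[X+Wm-\frac{WX(X-1)}{2m}\Big]\le\Big(W+\frac1{2W}\Big)m+\frac W2=\sqrt3\,m+\frac W2.$$
Let $m\to\infty$ and use $(1+W)/\sqrt3=W$. □

Coefficients much larger than $\rho$ can detect this obstruction. However, it can be repeated across many scales, and then no fixed power of $\rho$ removes it.

**Theorem 5.2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For every integer $R\ge2$, with $D=1+\lceil\log_R(2K)\rceil$,*
$$G(K,12R)\ge1+\frac{\kappa^D}{4(D+1)}.$$

*Proof.* Let the ads be the nodes of a complete $R$-ary tree of depth $D$. An ad at depth $\ell$ has $R$ private types, each with weight $R^{-\ell-1}$. Each node $v$ at depth $\ell\ge1$ also has a type $i_v$, adjacent to $v$ with weight $2R^{-\ell}$ and to the parent of $v$ with weight $R^{-\ell}$.

Put $p_1=48^{-2}/2$, $\theta=p_1/16$ and $\kappa=\theta/12$. Take $T$ large, with $T/4$ and $\theta T$ integers, and add isolated types until $n=12RT$. Thus $\lambda=1/(12R)$. Each ad has degree at most $3R$, and any fixed set of at most $6R$ types has no arrival with probability at least $1/2$.

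The weights $w$ at an ad of depth $\ell$ sum to at most $4R^{-\ell}$. Hence $h(w)\le4\lambda(D+1)$. By Lemma 2.1(a), the ad's marginal value is at most $R^{-\ell-1}/3$. The optimal policy $\pi$ therefore matches whenever it can, and it matches $i_v$ to $v$ if $v$ is free. Let $z$ be its vector. Each entry $z_{i_vv}$ is at least $\lambda/2$.

Fix $a\ge0$; from now on, marginal values and regrets refer to $a$. Write $a_v=a_{i_vv}$. For $v$ at depth at least two with parent $u$, put $b_v=a_{i_vu}$ and $A_u=\sum_ia_{iu}\ge a_u$. We bound the regret of $\pi$ on arrivals of $i_v$ in two periods.

- Let $T/4<t\le T/2$. Let $\mathcal A$ be the event that, before epoch $t$, no neighbor of $u$ has arrived but a private type of $v$ has. On $\mathcal A$, the policy matches $i_v$ to $u$.

  For each neighbor $i$ of $u$, with probability at least $p_1$ the event $\mathcal A$ holds and $u$ is the only free neighbor of $i$. To see this, require exactly one private arrival for $v$, in the first quarter of the horizon. If $i$ has a neighbor other than $u$ and $v$, require exactly one private arrival for it, in the second quarter. Forbid all other earlier arrivals of these private types and of the neighbors of $u$. This has probability at least $\frac12(TR/(4n))^2=p_1$.

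  Lemma 2.1(a) now gives $\mathbb E[\mathbf 1_{\mathcal A}\,\mu_{t-1}(u,S)]\ge\lambda p_1A_u/8=2\theta\lambda A_u$. Comparing with discarding and summing over $t$, the expected regret is at least $\frac\lambda4(2\theta\lambda A_u-b_v)^+$.

- Let $t\le\theta T$. With probability at least $1/2$ both $u$ and $v$ are free, and $\pi$ matches $i_v$ to $v$ for a net gain of at most $a_v$. By Lemma 2.1(a), matching it to $u$ has net gain at least $b_v-\theta\lambda A_u$. Summing over $t$, the expected regret is at least $\frac{\theta\lambda}2(b_v-\theta\lambda A_u-a_v)^+$.

The two bounds sum to at least $\frac{\theta\lambda}2(\theta\lambda A_u-a_v)^+\ge\kappa\lambda(\kappa a_u/R-a_v)^+$. Along a uniformly random root-to-leaf path $v_0,\dots,v_D$, put $\phi_\ell=R^\ell a_{v_\ell}$ for $\ell\ge1$. Lemma 2.1(b) yields

$$h(a)-a\cdot z\ge\kappa\lambda\,\mathbb E[Y],\qquad Y=\sum_{\ell=2}^D(\kappa\phi_{\ell-1}-\phi_\ell)^+.\tag{8}$$

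Let $\mathbf e_v$ be the unit vector of the edge $(i_v,v)$, and set
$$d=\kappa^D\lambda\Big(\sum_{\operatorname{depth}(v)=1}\mathbf e_v-\frac12\sum_{\operatorname{depth}(v)=D}\mathbf e_v\Big).$$
Then $z+d\ge0$ and $a\cdot d=\kappa^D\lambda\,\mathbb E[\phi_1-\phi_D/2]$.

Suppose $a$ is $K$-bounded. If $\phi_D>0$, then $\phi_D\ge R^D\ge2KR\ge2\phi_1$. If $\phi_D=0$, then
$$\kappa^{D-1}\phi_1=\sum_{\ell=2}^D\kappa^{D-\ell}(\kappa\phi_{\ell-1}-\phi_\ell)\le Y.$$
By (8), $z+d\in Q_K$. Since $w\cdot d=\kappa^D\lambda$, the theorem follows. □

Together, our bounds determine exactly when the relaxations become tight.

**Corollary 5.3.** *Along any sequence of pairs $(K,\rho)$ with $\rho\ge1$, we have $G(K,\rho)\to1$ if and only if $\log(2K)/\log(2\rho)\to\infty$.*

*Proof.* Sufficiency is Theorem 3.2. For necessity, suppose the ratio is bounded on a subsequence. For its terms with $\rho<24$, the value $K$ is bounded, and Theorem 4.2 applies. For the other terms, apply Theorem 5.2 with $R=\lfloor\rho/12\rfloor$; the depth $D$ is then bounded. In both cases $G(K,\rho)$ is bounded away from one. □

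## 6 Conclusions

The search for simple valid inequalities for $Q$ has a definite limit. When $T=n$, bounded coefficients can reach any fixed accuracy on graphs of any size, but in the worst case they must be exponential in the inverse of the accuracy. When types can be arbitrarily rare, no coefficient bound brings the worst-case gap below $1.366$. This supports the use of extended formulations, whose projections need not have small coefficients.

Several questions remain. The constants in Theorems 4.2 and 5.2 are very small, so these results describe asymptotic rates rather than the gaps seen in computations. For large $\rho$ and $K=\rho^L$ with $L\ge1$, we have shown only that $G(K,\rho)-1$ lies between $2^{-O(L)}$ and $O(1/L)$. We also do not know the limit of $\sup_\rho G(K,\rho)$ as $K\to\infty$.
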